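\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{amsthm}

\title{The Excess of Minimum Tournaments with the Strong $S_{k,m}$-Property \\
       and Implications for Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sm}{\setminus}
\newcommand{\seq}{\subseteq}
\newcommand{\ra}{\rightarrow}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\TD}{\mathrm{TD}}

\begin{document}

\maketitle

\begin{abstract}
A tournament has the strong $S_{k,m}$-property if every pattern of wins and
losses against $k$ players is realized by at least $m$ further players. We write
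the smallest order of such a tournament as $2^k(m+\Delta\sqrt{m})$ and determine
$\Delta$ up to a power: for all $k\ge3$ and $m\ge1$, it lies between
$\Omega(L^{0.08})$ and $O(L^2)$, where $L=\min\{2^k,k+\log m\}$. The upper bound
comes from random tournaments and quadratic-residue tournaments. The main new
result is the lower bound. It shows that a loss exponential in $k$, as incurred by
the character sum analysis of quadratic-residue tournaments, occurs in every
sufficiently large tournament. In particular, suppose that tournaments of
arbitrarily large order $n$ realize every pattern at least $n/2^k-\gamma\sqrt{n}$
times. Then this estimate is vacuous below order $\Omega(5^{k/2}/k^4)$, although
all patterns can be realized at order $O(k^22^k)$. The lower bound also applies to
teaching. If a concept class of size $n$ is induced by a tournament, $k\ge3$ is
fixed and $n$ is large, then $k$ suitable examples beat the halving bound $n/2^k$
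by $\Omega(2^{0.08k}\sqrt{n/2^k})$ concepts.
\end{abstract}

\section{Introduction}

Sch\"utte asked for tournaments in which any $k$ players are beaten by a common
opponent. Erd\H{o}s~\cite{E1963} showed that random tournaments of order
$O(k^22^k)$ qualify. Graham and Spencer~\cite{GS1971} showed that the
quadratic-residue tournaments (QR-tournaments) of order $p>k^22^{2k-2}$ do.
Simon~\cite{Sim2022b} extended both results to the strong $S_k$-property, where
arbitrary outcomes against the $k$ players are prescribed. In order to separate
two models of teaching, he also introduced the strong $S_{k,m}$-property, which
asks for $m$ players with the prescribed outcomes, and the smallest order $F(k,m)$
of a tournament that has it.

Clearly $F(k,m)>2^km$. We measure the excess by the number $\Delta(k,m)$ given by
\[
F(k,m) = 2^k\left(m+\Delta(k,m)\sqrt{m}\right) \enspace .
\]
In a large random tournament, a fixed pattern is realized about $\mu=n/2^k$ times,
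with a standard deviation of about $\sqrt\mu$. For large $m$, the number
$\Delta(k,m)$ therefore tells by how many standard deviations the rarest pattern
must fall below the mean. The two constructions in~\cite{Sim2022b} suffer from
different losses. Random tournaments lose $\sqrt{k\log n}$ standard deviations to
a union bound, and this number grows with $n$. The estimate for QR-tournaments
loses about $k2^{k/2}$ standard deviations, because it adds up the absolute values
of $2^k$ character sums. This number does not grow with $n$, but it is the reason
why $4^k$ takes the place of $2^k$ in the bound of Graham and Spencer. One might
hope for a construction that avoids both losses.

The purpose of this paper is to show that there is none. For all $k\ge3$ and
$m\ge2$, we prove that
\begin{equation} \label{eq:main}
\Delta(k,m) \ge c\cdot\min\left\{2^{0.08k}\ ,\ (\log m)^{0.16}\right\} \enspace ,
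\end{equation}
where $c>0$ is an absolute constant. It follows that, for $k\ge3$, the number
$\Delta(k,m)$ is polynomially related to $\min\{2^k,k+\log m\}$. Up to a power in
$\Delta$, random tournaments are thus optimal until $m$ is doubly exponential in
$k$, and subtournaments of QR-tournaments are optimal from there on. It also follows
that an estimate of the Graham--Spencer type which holds at arbitrarily large orders
cannot establish the strong $S_k$-property below order $\Omega(5^{k/2}/k^4)$,
whatever tournaments it is applied to. The exponents in our upper and lower bounds
do not match, and we do not improve the known bounds for $m=1$.

We briefly compare~(\ref{eq:main}) with earlier work. E.~and
G.~Szekeres~\cite{SS1965} proved a bound which implies $F(k,m)\ge2^k(m+1)-1$. For
$k=2$, it is attained by the doubly regular tournaments of order $4m+3$, which are
equivalent to skew Hadamard matrices~\cite{RB1972}. So the assumption $k\ge3$ is
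needed. Ananchuen and Caccetta~\cite{AC1993} showed that no graph realizes all
patterns on $k\ge3$ vertices equally often. The strongest quantitative results that
we know of are the lower bounds on almost $k$-wise independent sample spaces due to
Alon~\cite{A2009} and Bshouty~\cite{B2016}. In our normalization, they amount to a
deviation of order $(1+k/\log m)^{1/2}$. This accounts for the factor $\sqrt m$ in
the excess. But as $m\ra\infty$, it yields no growth of $\Delta$ in either
parameter, and this growth is the content of~(\ref{eq:main}).

Our proof chooses the $k$ players in pairs of ``twins''. If
$\lambda,\lambda'\in\{\pm1\}$ record the outcomes against two players, the relevant
indicator is proportional to $(1+\lambda)(1+\lambda')$, whose mean square is $4$.
For twins, it behaves like $1+2\lambda$, whose mean square is $5$. The factor $5/4$
is gained once for each pair. The twins are found by the box argument of
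Erd\H{o}s~\cite{E1964}, and the terms $\lambda\lambda'$ are controlled by counting
$4$-cycles, as in the theory of quasi-random graphs~\cite{CGW1989}.

\medskip
Section~\ref{sec:definitions} contains the definitions.
Section~\ref{sec:products} collects some facts on correlations in tournaments, and
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:minimum} adds the
upper bounds and draws the conclusions for $F(k,m)$. Section~\ref{sec:teaching}
discusses teaching.

\section{Tournaments and Version Spaces} \label{sec:definitions}

We prove the lower bound for a property that is weaker than the strong
$S_{k,m}$-property and better suited to teaching. Both properties are defined
in this section. Throughout, $\log$ is the logarithm to base $2$.

\subsection{Tournaments}

Let $G=(V,E)$ be a tournament of order $n=|V|\ge1$. We read $(x,a)\in E$ as
``$x$ beats $a$''. A \emph{$k$-pattern} consists of distinct vertices
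$a_1,\ldots,a_k$ and signs $b_1,\ldots,b_k\in\{\pm1\}$. A \emph{witness} of this
pattern is a vertex $x\notin\{a_1,\ldots,a_k\}$ that beats $a_i$ precisely when
$b_i=+1$.

\begin{definition}[Strong $S_{k,m}$-Property~\cite{Sim2022b}]
A tournament of order at least $k$ has the \emph{strong $S_{k,m}$-property} if each
$k$-pattern has at least $m$ witnesses. The smallest order of such a tournament is
denoted by $F(k,m)$. The case $m=1$ is the \emph{strong $S_k$-property}.
\end{definition}

\noindent
Note that $F(k,m)\ge2^km+k$, so that $\Delta(k,m)>0$.

\subsection{Version Spaces}

For $a\in V$, define $M_a:V\ra\{\pm1\}$ by $M_a(x)=+1$ iff $(x,a)\in E$. Then
\begin{equation} \label{eq:skew}
M_a(a)=-1\ \mbox{ and }\ M_a(x)=-M_x(a)\ \mbox{ for $x\neq a$} \enspace .
\end{equation}
The functions $\pm M_a$ are called \emph{literals}. A \emph{random literal} has a
uniformly random vertex and an independent uniformly random sign. The
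\emph{version space} of the literals $\lambda_1,\ldots,\lambda_r$ is the set
$\{x\in V:\lambda_1(x)=\ldots=\lambda_r(x)=1\}$. For $r=0$, this is $V$.

\begin{definition}[Ambiguous Tournaments]
A tournament is \emph{$(k,m)$-ambiguous} if every non-empty version space of at most
$k$ literals has at least $m$ elements. The smallest order of such a tournament is
denoted by $N(k,m)$.
\end{definition}

\begin{remark} \label{rem:basic}
Let $k\ge1$ and $m\ge2$.
\begin{enumerate}
\item
The strong $S_{k,m}$-property implies $(k,m)$-ambiguity. Hence $N(k,m)\le F(k,m)$.
\item
In a $(k,m)$-ambiguous tournament, a non-empty version space of $r\le k$ literals has
at least $2^{k-r}m$ elements. In particular, $n\ge2^km$.
\item
$N(k,m)\ge2N(k-1,m)$.
\end{enumerate}
\end{remark}

\begin{proof}
A non-empty version space of at most $k$ literals contains all witnesses of some
$k$-pattern. This gives the first statement. By~(\ref{eq:skew}), any two vertices
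$x\neq y$ are separated by $M_x$ or by $M_y$. So a version space with at least two
elements can be split into two non-empty ones by a further literal, and the second
statement follows by downward induction on $r$. If $V$ itself is split in this way,
then both parts induce $(k-1,m)$-ambiguous tournaments. This gives the third statement.
\end{proof}

\section{Products of Literals} \label{sec:products}

For a real function $h$ on $V$, and for $x,y\in V$, we set
\[
W(h)=\sum_{x\in V}h(x)\ \mbox{ and }\ R(x,y)=\frac1n\sum_{a\in V}M_a(x)M_a(y) \enspace .
\]
Thus $R(x,x)=1$, and $R(x,y)=\Ex[\lambda(x)\lambda(y)]$ for a random literal $\lambda$.
A tuple of literals is called \emph{free} if no non-empty subtuple has a constant
product. The first lemma holds for all tournaments. Its last part says that constant
products are rare.

\begin{lemma} \label{lem:tournament}
\begin{enumerate}
\item
For $a\neq a'$, the function $M_aM_{a'}$ is not constant. A tuple of $r$ independent
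random literals is free with probability at least $1-2^r/n$.
\item
For $x\neq y$, we have $R(x,y)=W(M_xM_y)/n$.
\item
At most $9n$ triples $(a_1,a_2,a_3)\in V^3$ have a constant product
$M_{a_1}M_{a_2}M_{a_3}$. For every $g:V\ra\{\pm1\}$, at most $9n^2$ quadruples
satisfy $M_{a_1}M_{a_2}M_{a_3}M_{a_4}\in\{g,-g\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By~(\ref{eq:skew}), $M_aM_{a'}$ takes opposite values at $a$ and $a'$. Hence, once
all but one of the literals in a subtuple are fixed, at most one vertex for the
remaining literal makes the product constant. Now take a union bound over the subtuples.

2. Compare $\sum_aM_a(x)M_a(y)$ with $\sum_aM_x(a)M_y(a)$. The terms with
$a\notin\{x,y\}$ coincide, and in both sums the other two terms cancel.

3. Call a set $Q\seq V$ \emph{tied} if $\prod_{a\in Q}M_a$ is a constant, and denote this
constant by $s_Q$. For tied sets $Q$ and $Q'$, we obtain from~(\ref{eq:skew}) that
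\begin{equation} \label{eq:parity}
s_Q^{|Q'|}s_{Q'}^{|Q|}=\prod_{a\in Q}\prod_{x\in Q'}M_a(x)M_x(a)
=(-1)^{|Q||Q'|-|Q\cap Q'|} \enspace .
\end{equation}
A tied $3$-set $Q$ satisfies $s_Q=s_Q^3=\prod_{a,x\in Q}M_a(x)=(-1)^3(-1)^3=1$.
By~(\ref{eq:parity}), two distinct tied $3$-sets therefore share exactly one vertex.
Fisher's inequality (see~\cite{J2011}) says that a family of subsets of an $n$-set, any two
of which share exactly one element, has at most $n$ members. So at most $6n$ triples with
distinct entries have a constant product. At most $3n$ triples with a repeated entry have
one, because at most one of the functions $M_a$ is constant.

By~(\ref{eq:parity}), two distinct tied $4$-sets that contain a vertex $a$ share exactly one
further vertex. By Fisher's inequality, $a$ lies in at most $n$ tied $4$-sets. So at most
$24\cdot n^2/4=6n^2$ quadruples with distinct entries have a constant product. A quadruple
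with a repeated entry has a constant product only if it consists of two pairs of equal
entries, and there are at most $3n^2$ of those. This settles the case $g=1$.

For general $g$, identify each function with its negative, and let $\nu(h)$ be the number of
pairs $(a,a')$ with $M_aM_{a'}=\pm h$. By the Cauchy--Schwarz inequality, the number of
quadruples in question is $\sum_h\nu(h)\nu(hg)\le\sum_h\nu(h)^2\le9n^2$.
\end{proof}

\noindent
The second lemma deals with ambiguous tournaments whose order is close to $2^km$.

\begin{lemma} \label{lem:ambiguous}
Let $k,m\ge2$, and let $G$ be a $(k,m)$-ambiguous tournament of order $n=2^km+D$ with $D<m$.
\begin{enumerate}
\item
The version space of a free tuple of $r\le k$ literals has at least $2^{k-r}m$ elements.
\item
If a product $h$ of at most $k$ literals is not constant, then $|W(h)|\le D$.
\item
For $x\neq y$, we have $|R(x,y)|\le D/n$.
\end{enumerate}
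\end{lemma}

\begin{proof}
1. By Remark~\ref{rem:basic}, it suffices to show that the version space is not empty.
Let $(\lambda_1,\ldots,\lambda_r)$ be a shortest free tuple with an empty version space, and
suppose that $r\le k$. For $b\in\{\pm1\}^r$, let $n_b$ be the size of the version space of
$b_1\lambda_1,\ldots,b_r\lambda_r$. Set $u=2^{k-r}m$.

If one of the literals is omitted, the $2^{r-1}$ choices of signs for the others partition $V$
into version spaces. By the minimality of $r$, these are non-empty, and so each has at least
$2u$ elements. Since $n=2^{r-1}\cdot2u+D$, each has at most $2u+D$ elements. Hence
\[
2u\le n_b+n_{b'}\le2u+D
\]
whenever $b$ and $b'$ are neighbors in the cube $\{\pm1\}^r$. Suppose that $n_b=0$, that $b'$
is a neighbor of $b$, and that $b''$ is a neighbor of $b'$. Then $n_{b'}\ge2u$, so that
$n_{b''}\le D<m$, and therefore $n_{b''}=0$. Starting from $b=(1,\ldots,1)$, we conclude that
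$n_b=0$ whenever $b_1\cdots b_r=1$. But then $\lambda_1\cdots\lambda_r$ is constant, which is a
contradiction.

2. After deleting subtuples with constant product, we may assume that
$h=\pm\lambda_1\cdots\lambda_r$ for a free tuple with $r\ge1$. With $n_b$ and $u$ as above, the
numbers $n_b-u$ are non-negative by part~1, and they sum to $D$. Moreover,
$W(h)=\pm\sum_bb_1\cdots b_r(n_b-u)$.

3. This follows from part~2 and Lemma~\ref{lem:tournament}.
\end{proof}

\noindent
A second moment calculation already gives an excess of order $\sqrt m$.

\begin{corollary} \label{cor:three}
For $k\ge3$ and $m\ge2$, we have $N(k,m)\ge2^k(m+\sqrt{m}/6)$.
\end{corollary}

\begin{proof}
By Remark~\ref{rem:basic}, it suffices to show that a $(3,m)$-ambiguous tournament of order
$n=8m+D$ satisfies $D\ge\sqrt{2m}$. This is clear if $D\ge m$. Otherwise, let $h$ be the product
of three independent random literals. The two lemmas yield
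\[
D^2+9\ge\Ex[W(h)^2]=\sum_{x,y}R(x,y)^3\ge n-\frac{D^3}{n}\ge n-\frac{D^2}{8} \enspace .
\]
Since $n\ge16$, it follows that $D^2\ge n/4\ge2m$.
\end{proof}

\section{The Lower Bound} \label{sec:lower}

We now show that the constant $1/6$ in Corollary~\ref{cor:three} can be replaced by a quantity
that grows exponentially with $k$, provided that $m$ is large.

\begin{theorem} \label{th:twins}
Let $j\ge1$ be an integer, let $k\ge2j+4$ and let $m\ge2^{100j2^j}$. Then
\[
N(k,m)\ge2^k\left(m+\frac{(5/4)^{j/2}}{32j^2}\sqrt{m}\right) \enspace .
\]
\end{theorem}

\begin{proof}
By Remark~\ref{rem:basic}, we may assume that $k=2j+4$. Let $G$ be a $(k,m)$-ambiguous tournament
of order $n=2^km+D$. Set
\[
B=5^{j/2}\ \mbox{ and }\ \sigma=B\sqrt{n} \enspace .
\]
Since $\sqrt n\ge2^{j+2}\sqrt m$, it suffices to show that
\begin{equation} \label{eq:goal}
D\ge\frac{\sigma}{8j^2} \enspace .
\end{equation}
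We may therefore assume that $D\le\sigma$. We will use $n\ge2^{100j2^j}\ge2^{200j}$ without further
mention. In particular, $D<m$, and Lemma~\ref{lem:ambiguous} applies.

For tuples of literals $w=(w_1,\ldots,w_4)$ and $\alpha=(\alpha_1,\ldots,\alpha_j)$, define
\[
\omega=w_1w_2w_3w_4\ ,\quad f_\alpha=\prod_{i=1}^{j}(1+2\alpha_i)\ ,\quad
\Phi(w,\alpha)=W\bigl((1+\omega)f_\alpha\bigr)-n \enspace .
\]
We write $\alpha_S=\prod_{i\in S}\alpha_i$ for $S\seq\{1,\ldots,j\}$, so that
$f_\alpha=\sum_S2^{|S|}\alpha_S$.

\medskip\noindent
\emph{Step 1: $\Phi$ is often very negative.}
We claim that, for independent random literals,
\begin{equation} \label{eq:tail}
\Pr[\Phi(w,\alpha)\le-\sigma/2]\ge2^{-8j} \enspace .
\end{equation}
The tuple $\alpha$ is free with probability at least $1/2$, and this event does not depend on the
signs of its literals. The average of $W(f_\alpha)$ over the $2^j$ choices of these signs equals $n$.
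Hence, with probability at least $2^{-j-1}$, the tuple $\alpha$ is free and satisfies
$W(f_\alpha)\le n$. Fix such an $\alpha$, and set $Y=W(\omega f_\alpha)$. Then $\Phi(w,\alpha)\le Y$.

Since $(1+2\alpha_i)^2=5+4\alpha_i$, Lemma~\ref{lem:ambiguous} gives
$W(f_\alpha^2)\ge5^jn-9^jD\ge0.9\sigma^2$. Making use of $|R(x,y)|\le D/n$ for $x\neq y$, we get
\[
\Ex_w[Y^2]=\sum_{x,y}f_\alpha(x)f_\alpha(y)R(x,y)^4
\ge\left(1-\frac{D^4}{n^3}\right)W(f_\alpha^2)\ge0.8\sigma^2 \enspace .
\]
Call $w$ \emph{exceptional} if $\omega\alpha_S$ is constant for some $S$. By
Lemma~\ref{lem:tournament}, this has probability at most $9\cdot2^j/n^2$. Since always $|Y|\le3^jn$,
the exceptional $w$ contribute at most $9\cdot18^j\le0.05\sigma^2$ to $\Ex_w[Y^2]$. For all other $w$,
Lemma~\ref{lem:ambiguous} gives $|Y|\le3^jD\le3^j\sigma$. Therefore
\[
0.75\sigma^2\le\sigma^2/4+9^j\sigma^2\Pr_w[|Y|\ge\sigma/2] \enspace .
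\]
Replacing $w_1$ by $-w_1$ changes the sign of $Y$. Hence $\Pr_w[Y\le-\sigma/2]\ge9^{-j}/4$. The
probability in~(\ref{eq:tail}) is thus at least $18^{-j}/8\ge2^{-8j}$.

\medskip\noindent
\emph{Step 2: choosing twins.}
From now on, $w_1,\ldots,w_4$ and $\alpha_1^0,\alpha_1^1,\ldots,\alpha_j^0,\alpha_j^1$ are $k$
independent random literals. For $u\in\{0,1\}^j$, set
$\alpha^u=(\alpha_1^{u_1},\ldots,\alpha_j^{u_j})$. Let $\cE$ be the event that
\[
\Phi(w,\alpha^u)\le-\sigma/2\ \mbox{ for all $u\in\{0,1\}^j$} \enspace .
\]
The event $\cE$ arises from the event in~(\ref{eq:tail}) by duplicating the $j$ coordinates of $\alpha$
one after the other. By the Cauchy--Schwarz inequality, the probability after a duplication is at least
the square of the probability before it. Hence
\begin{equation} \label{eq:box}
P:=\Pr[\cE]\ge2^{-8j2^j} \enspace .
\end{equation}
Consider the random variable
\[
Z=W\left((1+\omega)\prod_{i=1}^{j}(1+\alpha_i^0)(1+\alpha_i^1)\right)-n \enspace .
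\]
The sum $Z+n$ equals $2^{2j+1}$ times the size of a disjoint union of eight version spaces, one for each
choice of signs for $w_1,\ldots,w_4$ with product $1$. If the tuple of all $k$ literals is free, then each
of these has at least $m$ elements, so that $Z\ge2^km-n=-D$. Otherwise, which has probability at most
$2^k/n$, we still have $Z\ge-n$. It follows that
\begin{equation} \label{eq:z-lower}
\Ex[Z\ind_\cE]\ge-(DP+2^k) \enspace .
\end{equation}

Next, expand the product in the definition of $Z$ into $2\cdot4^j$ monomials in the $k$ literals. Call a
monomial \emph{mixed} if it contains both $\alpha_i^0$ and $\alpha_i^1$ for some $i$. The other monomials
add up to
\[
(1+\omega)\prod_{i=1}^{j}(1+\alpha_i^0+\alpha_i^1)=2^{-j}\sum_{u\in\{0,1\}^j}(1+\omega)f_{\alpha^u} \enspace .
\]
Therefore $Z=2^{-j}\sum_u\Phi(w,\alpha^u)+\sum_{h\ \mathrm{mixed}}W(h)$, and so
\begin{equation} \label{eq:z-upper}
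\Ex[Z\ind_\cE]\le-\frac{\sigma P}{2}+\sum_{h\ \mathrm{mixed}}\Ex[W(h)\ind_\cE] \enspace .
\end{equation}

\medskip\noindent
\emph{Step 3: the mixed monomials.}
There are $j+2j(j-1)\le2j^2-1$ mixed monomials with at most three literals. Each of them satisfies
$W(h)\le D$ if the tuple of all $k$ literals is free, and $W(h)\le n$ in any case. Hence
\begin{equation} \label{eq:short}
\Ex[W(h)\ind_\cE]\le DP+2^k \enspace .
\end{equation}
Every other mixed monomial has the form $h=\alpha_i^0\alpha_i^1\tau$, where $\tau$ is the product of
$t\ge2$ of the other random literals. We claim that such a monomial satisfies
\begin{equation} \label{eq:long}
|\Ex[W(h)\ind_\cE]|\le2B^{3/2}n^{3/8} \enspace .
\end{equation}
Fix all literals except $\alpha_i^0$ and $\alpha_i^1$. Then $\ind_\cE=g(\alpha_i^0)g(\alpha_i^1)$ for a
$0,1$-valued function $g$ on the literals, and $W(h)=K(\alpha_i^0,\alpha_i^1)$ for the symmetric kernel
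$K(\lambda,\lambda')=W(\lambda\lambda'\tau)$. With $\lambda_1,\ldots,\lambda_4$ denoting independent random
literals, two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\bigl|\Ex[g(\lambda_1)g(\lambda_2)K(\lambda_1,\lambda_2)]\bigr|^4
&\le\Ex[K(\lambda_1,\lambda_2)K(\lambda_2,\lambda_3)K(\lambda_3,\lambda_4)K(\lambda_4,\lambda_1)] \\
&=\sum_{x\in V^4}\tau(x_1)\tau(x_2)\tau(x_3)\tau(x_4)\,\Gamma(x) \enspace ,
\end{align*}
where $\Gamma(x)=R(x_1,x_2)R(x_2,x_3)R(x_3,x_4)R(x_4,x_1)$. The last expression no longer involves $g$, and
we can average it over the literals that were fixed. Set
$\rho(x)=\Ex[\lambda(x_1)\lambda(x_2)\lambda(x_3)\lambda(x_4)]$ for a random literal $\lambda$. By Jensen's
inequality, and since $|\rho(x)|^t\le\rho(x)^2$, we obtain
\[
|\Ex[W(h)\ind_\cE]|^4\le\sum_{x\in V^4}\rho(x)^t\,\Gamma(x)
\le\left(\sum_{x\in V^4}\rho(x)^4\right)^{1/2}\left(\sum_{x\in V^4}\Gamma(x)^2\right)^{1/2} \enspace .
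\]
Lemmas~\ref{lem:tournament} and~\ref{lem:ambiguous} show that the first sum satisfies
\[
\sum_{x\in V^4}\rho(x)^4=\Ex[W(\lambda_1\lambda_2\lambda_3\lambda_4)^4]\le D^4+\frac{9}{n^2}\cdot n^4
\le10B^4n^2 \enspace .
\]
The second sum is the trace of the fourth power of the symmetric matrix with entries $R(x,y)^2$. These
entries are non-negative, and the row sums are at most $1+D^2/n\le2B^2$. So all eigenvalues have absolute
value at most $2B^2$, and the second sum is at most $16B^8n$. Since $\sqrt{160}\le2^4$,
inequality~(\ref{eq:long}) follows.

\medskip\noindent
\emph{Step 4: conclusion.}
Combining~(\ref{eq:z-lower}), (\ref{eq:z-upper}), (\ref{eq:short}) and~(\ref{eq:long}), and dividing by
$\sigma P$, we get
\[
\frac{2j^2D}{\sigma}\ge\frac12-\frac{2j^22^k}{\sigma P}-\frac{4^{j+1}B^{1/2}}{n^{1/8}P} \enspace .
\]
By~(\ref{eq:box}), we have $n^{1/8}P\ge2^{4.5j2^j}\ge2^{9j}$ and $\sigma P\ge2^{42j2^j}$. Moreover,
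$4^{j+1}B^{1/2}\le4\cdot6^j$. Thus each of the two subtracted terms is smaller than $1/8$. This
proves~(\ref{eq:goal}).
\end{proof}

\noindent
Choosing the best admissible $j$ leads to the following result, which implies~(\ref{eq:main}).

\begin{corollary} \label{cor:lower}
There is a constant $c>0$ such that, for all $k\ge3$ and $m\ge2$,
\[
F(k,m)\ge N(k,m)\ge2^k\left(m+c\sqrt{m}\cdot\min\left\{2^{0.08k},(\log m)^{0.16}\right\}\right) \enspace .
\]
\end{corollary}

\begin{proof}
If $k\le5$ or $\log m<200$, the minimum is bounded, and Corollary~\ref{cor:three} suffices. Otherwise, apply
Theorem~\ref{th:twins} with the largest admissible $j$. Then $j\ge(k-5)/2$ or $200(j+1)2^j>\log m$. Since
$\frac12\log(5/4)>0.16$, we have $(5/4)^{j/2}/j^2=\Omega\bigl(((j+1)2^j)^{0.16}\bigr)$. The assertion follows
in both cases.
\end{proof}

\section{Minimum Tournaments with the Strong $S_{k,m}$-Property} \label{sec:minimum}

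Let $p\equiv3\pmod4$ be a prime. In the QR-tournament of order $p$, the vertices are the residues modulo $p$,
and $x$ beats $y$ iff $x-y$ is a non-zero square. It is shown in~\cite[proof of Theorem~4.3]{Sim2022b} that,
for $k\ge2$, every $k$-pattern has at least $2^{-k}\bigl(p-((k-2)2^{k-1}+1)\sqrt p-2^k\bigr)$ witnesses. This
number is at least
\begin{equation} \label{eq:qr}
\frac{p}{2^k}-\frac k2\sqrt{p} \enspace .
\end{equation}
The next theorem is a routine extension of the upper bounds in~\cite{E1963,GS1971,Sim2022b} to general $m$.

\begin{theorem} \label{th:upper}
There is a constant $C$ such that, for all $k\ge3$ and $m\ge1$, and with $\ell=k+\log m$,
\[
\Delta(k,m)\le C\cdot\min\left\{\sqrt{k\ell}+\frac{k\ell}{\sqrt m}\ ,\ k2^{k/2}\right\} \enspace .
\]
\end{theorem}

\begin{proof}
For a constant $C_0\ge1$, set $s=\lceil C_0(\sqrt{mk\ell}+k\ell)\rceil$ and $n=2^k(m+s)+k$. In a random
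tournament of order $n$, the number of witnesses of a fixed $k$-pattern is binomially distributed with mean
$m+s$. By the Chernoff bound, it is smaller than $m$ with probability at most
$\exp(-s^2/(2(m+s)))\le\exp(-C_0k\ell/4)$. There are at most $(2n)^k$ patterns, and $\ln(2n)=O(\ell+\log C_0)$.
For large $C_0$, a union bound therefore gives $F(k,m)\le n$. This proves the first bound.

By the prime number theorem for arithmetic progressions with its classical error term (see~\cite{D2000}),
there is an $n_0$ such that, for each $n\ge n_0$, some prime $p\equiv3\pmod4$ satisfies $n\le p\le1.44n$ and
$p-n\le p/(\log p)^2$. If $m<\max\{n_0,k^22^k\}$, then $\ell=O(k)$, and the second bound follows from the first.
Otherwise set
\[
n=2^km+\left\lceil2k2^k\sqrt{2^km}\right\rceil\le4\cdot2^km \enspace ,
\]
and choose $p$ as above. From the QR-tournament of order $p$, delete a uniformly random set $T$ of $p-n$ vertices.
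Let $U$ be the set of witnesses of a $k$-pattern. By Hoeffding's inequality for sampling without
replacement~\cite{H1963}, the probability that $|U\cap T|$ exceeds its mean by $\sqrt p$ or more is at most
$\exp(-2(\log p)^2)$. This is smaller than $(2p)^{-k}$ because $k\le\log p$. So there is a choice of $T$ for which
every $U$ satisfies
\[
|U\sm T|\ge\frac np|U|-\sqrt p\ge\frac{n}{2^k}-\left(\frac k2+1\right)\sqrt p\ge\frac{n}{2^k}-k\sqrt n\ge m \enspace ,
\]
where we have used~(\ref{eq:qr}). Hence $F(k,m)\le n$.
\end{proof}

When $m$ is very small compared to $k$, we complement Corollary~\ref{cor:lower} by a bound of the kind known
from~\cite{A2009,B2016}. We include a proof, which uses the moment argument of Sidelnikov~\cite{S1971}.

\begin{lemma} \label{lem:small-m}
Let $k\ge3$, $m\ge1$ and $t=\lfloor k/(2\log(8m))\rfloor$. Then $\Delta(k,m)^2\ge t/44$.
\end{lemma}

\begin{proof}
We may assume that $t\ge1$. Set $\delta=\Delta(k,m)\sqrt m$, and take a tournament of order $2^k(m+\delta)$ with
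the strong $S_{k,m}$-property. Fix $k-2$ vertices, and let $U$ be the smallest of the $2^{k-2}$ version spaces that
they define. Then $q:=|U|\le4(m+\delta)$. There are $n'\ge2^k$ other vertices $a$. Let $v_a\in\{\pm1\}^U$ be the
restriction of $M_a$ to $U$. For $a\neq a'$, each of the four pairs of signs occurs at least $m$ times in
$(v_a,v_{a'})$. Hence $q\ge4m$ and $|\langle v_a,v_{a'}\rangle|\le q-4m\le4\delta$. Moreover, the $v_a$ are distinct,
so that $q\ge k$.

If $\delta\ge m$, then $\Delta(k,m)^2\ge\delta\ge q/8\ge k/8$, and we are done. Otherwise $q\le8m$, so that
$q^{2t}\le2^k\le n'$. By counting only those $x\in U^{2t}$ that consist of $t$ distinct pairs of equal entries, and
using $t\le q/2$, we get
\[
n'q^{2t}+n'^2(4\delta)^{2t}\ge\sum_{a,a'}\langle v_a,v_{a'}\rangle^{2t}
=\sum_{x\in U^{2t}}\left(\sum_a\prod_{i=1}^{2t}v_a(x_i)\right)^2\ge n'^2\,t!\,(q/2)^t \enspace .
\]
Thus $(4\delta)^{2t}\ge t!(2m)^t-1\ge t!\,m^t$, and so $16\delta^2\ge tm/e$.
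\end{proof}

\noindent
We can now determine $\Delta(k,m)$ up to a power.

\begin{theorem} \label{th:main}
There are constants $c,C>0$ such that, for all $k\ge3$ and $m\ge1$,
\[
cL^{0.08}\le\Delta(k,m)\le CL^2\ ,\ \mbox{ where }\ L=\min\{2^k,k+\log m\} \enspace .
\]
\end{theorem}

\begin{proof}
The upper bound is immediate from Theorem~\ref{th:upper}. If $\log(8m)\le\sqrt k/2$, then $L\le2k$, and
Lemma~\ref{lem:small-m} gives $\Delta(k,m)=\Omega(k^{1/4})$. Suppose now that $\log(8m)>\sqrt k/2$. For $m=1$, this
leaves finitely many values of $k$, and $\Delta(k,1)>0$. For $m\ge2$, we have $\log(8m)\le4\log m$, so that
$L\le65(\log m)^2$. As also $L\le2^k$, the lower bound follows from Corollary~\ref{cor:lower}.
\end{proof}

An estimate of the form $n/2^k-\gamma\sqrt n$ guarantees a witness exactly when $n>4^k\gamma^2$. For the value
$\gamma=k/2$ from~(\ref{eq:qr}), this is the condition $p>k^22^{2k-2}$ of~\cite{GS1971,Sim2022b}. The following
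corollary limits what can be gained from better tournaments or from a better analysis.

\begin{corollary} \label{cor:barrier}
Let $k\ge6$ and $\gamma\ge0$. Suppose that there are tournaments of arbitrarily large order $n$ in which every
$k$-pattern has at least $n/2^k-\gamma\sqrt n$ witnesses. Then
\[
4^k\gamma^2\ge\frac{5^{k/2}}{112k^4} \enspace .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:twins} with $j=\lfloor(k-4)/2\rfloor$ and $m=\lceil n/2^k-\gamma\sqrt n\rceil$. For large $n$,
it gives $\gamma\sqrt n\ge(5/4)^{j/2}\sqrt m/(32j^2)$. Letting $n\ra\infty$, we obtain
$4^k\gamma^2\ge2^k(5/4)^j/(1024j^4)$. Now use $(k-5)/2\le j\le k/2$.
\end{proof}

Since $\sqrt5>2.23$, no such estimate can reach the order $2^{k+o(k)}$ of the random construction. Note that this is
a statement about estimates that hold at arbitrarily large orders. It does not say that QR-tournaments of smaller
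order lack the strong $S_k$-property.

\section{Implications for Teaching} \label{sec:teaching}

A tournament $G$ induces the concept class $\cC(G)=\{C_x:x\in V\}$ over the domain $V$, where $C_x$ is the set of
vertices beaten by $x$. These classes have No-Clash teaching dimension at most $1$~\cite{Sim2022a}. A labeled example
corresponds to a literal, and the concepts that are consistent with a sample correspond to its version space. In
particular, $G$ is $(k,2)$-ambiguous iff no concept in $\cC(G)$ can be singled out by $k$ examples, that is, iff
$\TD_{min}(\cC(G))>k$ in the notation of~\cite{Sim2022b}. For general $m$, ambiguity means that $k$ examples never
suffice to narrow a concept down to a list of fewer than $m$ candidates.

In any class of $n\ge2^k$ concepts, a teacher can halve the set of candidates $k$ times and is left with a non-empty
list of at most $n/2^k$ concepts. The same argument is behind the bound $\log n$ on the recursive teaching
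dimension~\cite{DFSZ2014}. For the parity functions, nothing better is possible: their version spaces are affine
subspaces of codimension at most $k$. For a class that is induced by a tournament, the teacher can always do better.

\begin{theorem} \label{th:teaching}
There is a constant $c>0$ such that the following holds. Let $G$ be a tournament of order $n$, let $k\ge3$, and suppose
that $\mu=n/2^k\ge4$. Then there is a sample of at most $k$ labeled examples that is consistent with at least one and at
most
\[
\mu-c\sqrt{\mu}\cdot\min\left\{2^{0.08k},(\log\mu)^{0.16}\right\}
\]
concepts in $\cC(G)$.
\end{theorem}

\begin{proof}
Let $m$ be the smallest size of a non-empty version space of at most $k$ literals. If $m\le\mu/2$, the assertion holds
for every $c\le1/2$. Otherwise $m\ge2$ and $\log m\ge\frac12\log\mu$. Since $G$ is $(k,m)$-ambiguous, we have
$2^k\mu\ge N(k,m)$, and the assertion follows from Corollary~\ref{cor:lower}.
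\end{proof}

The classes considered in~\cite{Sim2022b} show that Theorem~\ref{th:teaching} has the right form. By~(\ref{eq:qr}), every
realizable sample of $k$ examples for a QR-tournament leaves at least $\mu-\frac k22^{k/2}\sqrt\mu$ candidates. By the
Chernoff bound, every such sample for a typical random tournament leaves at least $\mu-O(\sqrt{\mu k\log n})$ candidates.
For fixed $k\ge3$ and $n\ra\infty$, the gain over halving that can be guaranteed for all tournaments is therefore
$\Theta(\sqrt\mu)$, with a factor between $\Omega(2^{0.08k})$ and $O(k2^{k/2})$.

It remains open whether the exponent $0.08$ can be raised to $1/2$, which would show that the estimate~(\ref{eq:qr}) is
optimal up to subexponential factors. We also do not know whether~(\ref{eq:main}) holds for the weak version of the
$S_{k,m}$-property, in which only the patterns with $b_1=\ldots=b_k=+1$ are required to have $m$ witnesses.

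\end{document}
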